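\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{myalg}{Algorithm}
\newtheorem*{assLC}{Assumption LC}
\newtheorem*{assISC}{Assumption ISC}
\newtheorem*{assMT}{Assumption MT}

\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\def\Uad{{U_{\mathrm{ad}}}}
\def\tin{{\mathrm{in}}}
\def\Hi{\mathcal{H}}
\numberwithin{equation}{section}

\begin{document}

\title{Strong convergence of the proximal point method for severely ill-posed problems with control constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the proximal point method and the projected Landweber iteration for linear least squares problems with box constraints in $L^2$, where the general theory gives only weak convergence. We prove convergence in norm for a class of operators that contains Gaussian blur, convolution with any compactly supported kernel, band-limited Fourier data and the heat semigroup on a cube. In one space dimension, if the transfer function is monotone, nothing is assumed about the data or the solution. In any dimension it suffices that the solution and the bounds are continuous almost everywhere. Neither a source condition nor attainability is needed. The hypothesis on the operator is a localization estimate with loss $\exp(c|\log\eps|^{1/2})$, and we show that the exponent $1/2$ cannot be increased.
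\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^n$ be bounded and measurable, and let $S$ be a bounded linear operator from $L^2(\Omega)$ into a Hilbert space $Y$. For given $z\in Y$ and $u_a,u_b\in L^\infty(\Omega)$ we study the problem
\begin{equation}\label{P}\tag{\textbf{P}}
\begin{split}
\text{Minimize}&\quad H(u):=\frac12\|Su-z\|_Y^2\\
\text{such that}&\quad u\in\Uad:=\{u\in L^2(\Omega):\ u_a\le u\le u_b\text{ a.e.}\}.
\end{split}
\end{equation}
Our main interest is in operators whose singular values decay exponentially or faster. A typical case is the control of an initial temperature, where $Su=y(T)$ and
\begin{equation}\label{heat}
y_t-\Delta y=0\quad\text{for }0<t<T,\qquad y(0)=u .
\end{equation}

The proximal point method (PPM) of Martinet \cite{Mar} and Rockafellar \cite{Roc} computes $u_k$ by minimizing $H(u)+\frac{\alpha_k}{2}\|u-u_{k-1}\|^2$ over $\Uad$. Its explicit counterpart is the projected Landweber iteration \cite{Eic,PB}, a standard method for deconvolution. Both methods converge weakly. For general convex problems this is all one can say, by the examples of G\"uler \cite{Gul} and Hundal \cite{Hun}.

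Convergence in norm is known in special situations: without constraints \cite{HG}, under a symmetry assumption \cite{BBR}, and for bang-bang solutions, where weak convergence implies strong convergence \cite{Vis}. For affine constraints see also the recent paper \cite{BBGM}. Eicke \cite{Eic} proved it for the projected Landweber iteration with step size $\tau$ if $\mathrm{Id}-\tau S^*S$ is compact, which excludes compact $S$; see the survey \cite[Section 4.1]{CKR}. Results for the positive cone and finitely many equations are given in \cite{BB,BST,BM}. P\"orner and Wachsmuth \cite{PW} report that they could not prove strong convergence of the PPM under hypotheses suited to \eqref{P}. For this reason they replaced the norm by a Bregman distance that contains the constraints. P\"orner \cite{Por} analysed inexact and discretized versions of the resulting method.

We return to the unmodified methods. Our hypothesis on $S$, Assumption \textbf{LC}, says that if $Sv$ is very small, then $S(\varphi v)$ is almost as small, for sufficiently many continuous functions $\varphi$. It requires neither ellipticity nor a finite order of smoothing. We prove the following results for both methods.
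\begin{enumerate}
\item Under \textbf{LC} the iterates converge strongly if their weak limit and the bounds are continuous almost everywhere (Theorem \ref{thm:ISC}). This applies to Gaussian blur, to every compactly supported convolution kernel, to Fourier data on a ball or a cone, and to \eqref{heat} on a cube.
\item In one dimension the hypothesis on the solution can be dropped if the transfer function is monotone (Theorem \ref{thm:MT}). Thus for Gaussian deconvolution, band-limited extrapolation and \eqref{heat} on an interval, the iterates converge strongly for \emph{all} $z$, $u_a$, $u_b$ and $u_0$.
\item The loss allowed in \textbf{LC} has the optimal exponent. With any larger exponent strong convergence can fail, even for the solution $u^\dagger=0$, which satisfies the source condition of \cite{PW,Por} (Theorem \ref{thm:sharp}).
\end{enumerate}

The proofs rest on one observation. The accumulated gradients need not be bounded in $L^2$, but their product with the error is bounded in $L^1$, because the constraints act pointwise. Assumption \textbf{LC} forces this product to tend to zero in the sense of measures, along a suitable subsequence. The argument is in the spirit of compensated compactness \cite{Mur}. The idea of summing the iteration and using the sign of the normal vectors appears in \cite{BB,BST}. In one dimension we also use Bedrosian's product theorem for the Hilbert transform \cite{Bed}.

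Section \ref{sec:ass} contains the algorithms, the assumptions and the energy estimates. The convergence theorems are proved in section \ref{sec:conv}, together with a version for inexact steps, discretization and noise. In section \ref{sec:ex} we verify the assumptions for concrete operators, and section \ref{sec:sharp} contains the counterexample.

\paragraph*{Notation.}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the inner product of $L^2$, and $\|\cdot\|_1$ for the $L^1$-norm. Functions on $\Omega$ are real-valued and are extended by zero. We put $f^\pm=\max(\pm f,0)$. The letter $c$ denotes positive constants that do not depend on the iteration indices, and $A\asymp B$ means $c^{-1}B\le A\le cB$.

\section{Assumptions and preliminary results}\label{sec:ass}

From now on $\Omega$ is a bounded measurable subset of $X$, where $X$ is either $\R^n$ or the torus $\T^n=(\R/2\pi\Z)^n$. We assume $u_a\le u_b$, so that \eqref{P} has a solution. For a solution $u^\dagger$, the adjoint state $p^\dagger:=S^*(z-Su^\dagger)$ satisfies $p^\dagger(u-u^\dagger)\le0$ a.e.\ for every $u\in\Uad$. Hence
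\begin{equation}\label{gap}
H(u)-H(u^\dagger)=\frac12\|S(u-u^\dagger)\|_Y^2+\|p^\dagger(u-u^\dagger)\|_1\qquad\forall u\in\Uad .
\end{equation}

\subsection{The iterations}

Let $u_0\in\Uad$ and let $\tau_k=1/\alpha_k>0$ be step sizes with
\[
\gamma_k:=\sum_{i=1}^k\tau_i\to\infty .
\]
The projection $P_\Uad$ onto $\Uad$ is a pointwise truncation.

\begin{myalg}[Proximal point method]\label{alg:ppm}
For $k\ge1$ let $u_k$ minimize $H(u)+\frac{\alpha_k}2\|u-u_{k-1}\|^2$ over $\Uad$. Equivalently,
\[
u_k=P_\Uad\big(u_{k-1}+\tau_kS^*(z-Su_k)\big).
\]
\end{myalg}

\begin{myalg}[Projected Landweber iteration]\label{alg:pl}
Let $\tau_k\|S\|^2\le2-\vartheta$ for all $k$ and some $\vartheta>0$. For $k\ge1$ set
\[
u_k=P_\Uad\big(u_{k-1}+\tau_kS^*(z-Su_{k-1})\big).
\]
\end{myalg}

All statements below refer to both algorithms. Put $e_k:=u_k-u^\dagger$ and $\Delta_k:=u_k-u_{k-1}$. Let $\tilde e_k:=e_k$ for Algorithm \ref{alg:ppm} and $\tilde e_k:=e_{k-1}$ for Algorithm \ref{alg:pl}. Then
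\begin{equation}\label{step}
\Delta_k=\tau_kp^\dagger-\tau_kS^*S\tilde e_k-\xi_k ,
\end{equation}
where $\xi_k\in L^2(\Omega)$ satisfies $\xi_k(u-u_k)\le0$ a.e.\ for every $u\in\Uad$. In particular, for all $i$ and $k$,
\begin{equation}\label{sign}
\xi_ie_i\ge0\qquad\text{and}\qquad\xi_ie_k\le\xi_ie_i\qquad\text{a.e. in }\Omega .
\end{equation}
The following estimates are of a standard type.

\begin{lemma}\label{lem:energy}
For every solution $u^\dagger$ the sequence $\|e_k\|$ is nonincreasing, and
\begin{gather}
\sum_{k=1}^\infty\Big(\tau_k\|S\tilde e_k\|_Y^2+(\xi_k,e_k)+\frac{\gamma_k}{\tau_k}\|\Delta_k\|^2\Big)<\infty,\label{diss}\\
\gamma_k\big(\|Se_k\|_Y^2+\|p^\dagger e_k\|_1\big)\to0 .\label{decay}
\end{gather}
Moreover, $(u_k)_k$ converges weakly to a solution of \eqref{P}.
\end{lemma}

\begin{proof}
Testing \eqref{step} with $2e_k$ gives
\[
\|e_{k-1}\|^2-\|e_k\|^2=\|\Delta_k\|^2+2\tau_k(S\tilde e_k,Se_k)_Y+2\tau_k\|p^\dagger e_k\|_1+2(\xi_k,e_k).
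\]
For Algorithm \ref{alg:pl} we have $\tau_k\|S\Delta_k\|_Y^2\le(2-\vartheta)\|\Delta_k\|^2$, and therefore
\begin{align*}
\|\Delta_k\|^2+2\tau_k(Se_{k-1},Se_k)_Y&\ge\frac\vartheta2\|\Delta_k\|^2+\frac{\tau_k}2\|S(e_k+e_{k-1})\|_Y^2\\
&\ge c\big(\|\Delta_k\|^2+\tau_k\|Se_k\|_Y^2+\tau_k\|Se_{k-1}\|_Y^2\big).
\end{align*}
Let $g_k:=H(u_k)-H(u^\dagger)$. In both cases $\|e_k\|$ is nonincreasing and, by \eqref{gap}, the terms $\|\Delta_k\|^2$, $\tau_k\|S\tilde e_k\|_Y^2$, $\tau_kg_k$ and $(\xi_k,e_k)$ are summable.

Testing \eqref{step} with $\Delta_k$ and using $(\xi_k,\Delta_k)\ge0$ gives the descent property $g_k+c\tau_k^{-1}\|\Delta_k\|^2\le g_{k-1}$. Hence
\[
\gamma_kg_k+c\frac{\gamma_{k-1}}{\tau_k}\|\Delta_k\|^2\le\gamma_{k-1}g_{k-1}+\tau_kg_k ,
\]
and summation completes the proof of \eqref{diss}. As $g_k$ is nonincreasing, we have $g_k\to0$ and $\gamma_kg_k\le\gamma_jg_k+\sum_{i>j}\tau_ig_i$ for $j\le k$. This proves \eqref{decay}. All weak cluster points of $(u_k)_k$ are thus solutions, and Opial's lemma gives weak convergence.
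\end{proof}

From now on $u^\dagger$ is the weak limit of the iterates. Since $(e_k)_k$ is bounded in $L^\infty(\Omega)$, it tends to zero weakly$^*$ in this space. We define
\[
d:=\min(u^\dagger-u_a,\;u_b-u^\dagger),\qquad I:=\{x\in\Omega:\ d(x)>0\}.
\]
On the inactive set $I$ we have $p^\dagger=0$. Where $\xi_i\ne0$, the iterate $u_i$ equals one of the bounds, so that $d|\xi_i|\le\xi_ie_i$. By \eqref{diss},
\begin{equation}\label{normals}
\sum_{i=1}^\infty\|d\,\xi_i\|_1<\infty .
\end{equation}

\begin{lemma}\label{lem:reduce}
If $\liminf_{k\to\infty}\int_Ie_k^2\,dx=0$, then $u_k\to u^\dagger$ in $L^2(\Omega)$.
\end{lemma}

\begin{proof}
On $\Omega\setminus I$ we have $|e_k|=se_k$ with a function $s=\pm1$ that does not depend on $k$. Weak convergence gives $e_k\to0$ in $L^1(\Omega\setminus I)$, and by boundedness in $L^2(\Omega\setminus I)$. So a subsequence of the monotone sequence $\|e_k\|$ tends to zero.
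\end{proof}

\subsection{The assumptions}

We call $\varphi\in C(\bar\Omega)$ \emph{compatible} with $S$ if there is $c>0$ such that for all $\eps\in(0,1)$ and $v\in L^2(\Omega)$
\begin{equation}\label{compat}
\|v\|\le1,\quad\|Sv\|_Y\le\eps\qquad\Longrightarrow\qquad\|S(\varphi v)\|_Y\le c\,\eps\exp\big(c|\log\eps|^{1/2}\big).
\end{equation}

\begin{assLC}[Localization Condition]
The compatible functions separate the points of $\bar\Omega$.
\end{assLC}

With $\eps=\exp(-r^2)$ we see that \eqref{compat} is equivalent to the following property. For one, and then for every larger, number $L\ge1$ and all $r\ge L$,
\begin{equation}\label{compat2}
\|v\|\le1,\quad\|Sv\|_Y\le\exp(-r^2)\quad\Longrightarrow\quad\|S(\varphi v)\|_Y\le L\exp\big(-(r-L)^2\big).
\end{equation}

\begin{lemma}\label{lem:dense}
Under Assumption \textbf{LC} the compatible functions are dense in $C(\bar\Omega)$.
\end{lemma}

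\begin{proof}
They form a linear space containing the constants. Let $\varphi$ and $\psi$ satisfy \eqref{compat2} with the same $L\ge\|\psi\|_\infty$, and let $v$ be as in \eqref{compat2} with $r\ge2L$. We apply \eqref{compat2} first to $v$ and then to $\psi v/L$, and get $\|S(\varphi\psi v)\|_Y\le L^2\exp(-(r-2L)^2)$. So the space is an algebra, and the Stone--Weierstrass theorem applies.
\end{proof}

We combine \textbf{LC} with one of two further assumptions. The first concerns the solution.

\begin{assISC}[Inactive Set Condition]
Almost every $x\in I$ lies in an open ball $B$ such that $d$ is essentially bounded away from zero on $B\cap\Omega$.
\end{assISC}

This holds if $u^\dagger$, $u_a$ and $u_b$ are continuous almost everywhere, in particular if they are piecewise continuous. If the bounds and $S^*w$ are continuous, it follows from the source condition $u^\dagger=P_\Uad(S^*w)$ used in \cite{PW,Por}. The second assumption concerns only the operator.

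\begin{assMT}[Monotone Transfer Function]
We have $n=1$ and $\|Sv\|_Y\asymp\|\mu\hat v\|$ for $v\in L^2(\Omega)$. Here $\hat v$ is the Fourier transform on $X$, and $\mu=\mu(\omega)\ge0$ is bounded, even and nonincreasing in $|\omega|$.
\end{assMT}

The function $\mu$ may decay arbitrarily fast and may have compact support. For $X=\R$ we shall see in section \ref{sec:ex} that \textbf{MT} implies \textbf{LC}.

\section{Strong convergence}\label{sec:conv}

\subsection{Notation and auxiliary results}

We introduce the accumulated quantities
\[
w_m:=-\sum_{i=1}^m\tau_iS\tilde e_i,\qquad\lambda_m:=S^*w_m,\qquad\eta_m:=\sum_{i=1}^m\xi_i .
\]
Summation of \eqref{step} and the Cauchy--Schwarz inequality with \eqref{diss} give
\begin{equation}\label{summed}
\lambda_m=e_m-e_0-\gamma_mp^\dagger+\eta_m,\qquad\|w_m\|_Y\le c\,\gamma_m^{1/2}.
\end{equation}
The next lemma is the $L^1$-bound mentioned in the introduction. It holds for every operator $S$.

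\begin{lemma}\label{lem:L1}
For all $m\le k$ we have $\sum_{i=1}^m\|\xi_ie_k\|_1\le c$ and $\|\lambda_me_k\|_1\le c$.
\end{lemma}

\begin{proof}
By \eqref{sign} and \eqref{diss}, the sum $\sum_{i\le m}\|(\xi_ie_k)^+\|_1$ is bounded by $\sum_i(\xi_i,e_i)<\infty$. By \eqref{summed} and \eqref{decay},
\[
\sum_{i=1}^m(\xi_i,e_k)=(w_m,Se_k)_Y-(e_m-e_0,e_k)+\gamma_m(p^\dagger,e_k)
\]
is bounded as well. Since $|f|=2f^+-f$, the first claim follows. The second follows by multiplying \eqref{summed} with $e_k$.
\end{proof}

To compensate for the loss in \eqref{compat} we shall take $m$ smaller than $k$. We need pairs of indices that are far apart and have nearly the same iterate. For $\gamma_k\ge1$ we define $r_k\ge0$ by $\gamma_k^{1/2}=\exp(r_k^2)$.

\begin{lemma}\label{lem:windows}
There are indices $m_j<k_j$ such that, as $j\to\infty$,
\[
m_j\to\infty,\qquad r_{k_j}-r_{m_j}\to\infty,\qquad\|u_{k_j}-u_{m_j}\|\to0 .
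\]
\end{lemma}

\begin{proof}
Fix $j\ge1$. We look for $j\le m<k$ with $r_k-r_m\ge j$ and $\|u_k-u_m\|\le1/j$. If $r_i-r_{i-1}\ge j$ for infinitely many $i$, we take $(m,k)=(i-1,i)$ with such an $i$ large, since $\Delta_i\to0$.

Otherwise choose $n_0\ge j$ with $\gamma_{n_0}\ge1$ and $r_i-r_{i-1}<j$ for $i>n_0$. Let $n_l$ be the first index with $r_{n_l}\ge r_{n_{l-1}}+j$. Then $r_{n_l}\le r_{n_{l-1}}+2j$, so $r_{n_l}$ grows at most linearly in $l$. With a constant $c_j$ independent of $l$ we obtain
\[
\sum_{n_{l-1}<i\le n_l}\frac{\tau_i}{\gamma_i}\le\log\frac{\gamma_{n_l}}{\gamma_{n_{l-1}}}=2\big(r_{n_l}^2-r_{n_{l-1}}^2\big)\le c_j\,l .
\]
The Cauchy--Schwarz inequality and \eqref{diss} now yield
\[
\sum_{l=1}^\infty\frac1l\,\|u_{n_l}-u_{n_{l-1}}\|^2\le c_j\sum_{i=1}^\infty\frac{\gamma_i}{\tau_i}\|\Delta_i\|^2<\infty .
\]
As the harmonic series diverges, $(m,k)=(n_{l-1},n_l)$ has the required properties for some $l$.
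\end{proof}

The divergence of the harmonic series is the reason for the exponent $1/2$ in \eqref{compat}. We fix these indices and write $v_j:=e_{k_j}$. By Lemma \ref{lem:windows} and \eqref{decay},
\begin{equation}\label{square}
\big\|(e_{m_j}-\gamma_{m_j}p^\dagger)\,v_j-v_j^2\big\|_1\to0 .
\end{equation}

\begin{lemma}\label{lem:local}
Under Assumption \textbf{LC} we have $\int_\Omega\varphi\lambda_{m_j}v_j\,dx\to0$ for every $\varphi\in C(\bar\Omega)$.
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:dense} and \ref{lem:L1} we may assume that $\varphi$ is compatible. We have $\|v_j\|\le c$ and, by \eqref{decay}, $\|Sv_j\|_Y\le c\exp(-r_{k_j}^2)$. For large $j$, \eqref{compat2} and \eqref{summed} give
\[
\Big|\int_\Omega\varphi\lambda_{m_j}v_j\,dx\Big|=\big|(w_{m_j},S(\varphi v_j))_Y\big|\le c\exp\big(r_{m_j}^2-(r_{k_j}-L)^2\big).
\]
The right-hand side tends to zero because $r_{k_j}-r_{m_j}\to\infty$.
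\end{proof}

\subsection{Convergence under Assumption ISC}

\begin{theorem}\label{thm:ISC}
Let $(u_k)_k$ be generated by Algorithm \ref{alg:ppm} or \ref{alg:pl}, with weak limit $u^\dagger$. If $S$ satisfies \textbf{LC} and $u^\dagger$ satisfies \textbf{ISC}, then $u_k\to u^\dagger$ in $L^2(\Omega)$.
\end{theorem}

\begin{proof}
Let $O$ be the union of the balls in \textbf{ISC}, so that $|I\setminus O|=0$. Take $\varphi\in C_c(O)$ with $0\le\varphi\le1$. By compactness, $d$ is essentially bounded away from zero on $\Omega\cap\operatorname{supp}\varphi$. By \eqref{normals}, the sequence $(\varphi\eta_m)_m$ converges in $L^1(\Omega)$. Since $v_j\to0$ weakly$^*$ in $L^\infty(\Omega)$, it follows that
\[
\int_\Omega\varphi\,(\eta_{m_j}-e_0)\,v_j\,dx\to0 .
\]
We test \eqref{summed} with $\varphi v_j$ and use Lemma \ref{lem:local} and \eqref{square}. This gives $\int_\Omega\varphi v_j^2\,dx\to0$. Hence
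\[
\limsup_{j\to\infty}\int_Iv_j^2\,dx\le c\int_I(1-\varphi)\,dx .
\]
The right-hand side can be made arbitrarily small, and Lemma \ref{lem:reduce} applies.
\end{proof}

\subsection{Convergence under Assumption MT}

Without \textbf{ISC} the active set may have positive measure in every interval, and continuous weights cannot separate it from $I$. In one dimension the Hilbert transform $\Hi$ supplies the missing information. It is the Fourier multiplier $-\mathrm i\operatorname{sgn}\omega$ on $X=\R$ or $X=\T$. We use the following classical facts, see \cite[Chapters I--III]{Gar}.
\begin{itemize}
\item We have $\|\Hi f\|\le\|f\|$ and Kolmogorov's inequality $|\{|\Hi f|>t\}|\le c\|f\|_1/t$.
\item For $0\le f\in L^1(\R)$ the function $\mathcal Cf(\zeta):=\frac{\mathrm i}\pi\int\frac{f(y)}{\zeta-y}\,dy$ is holomorphic in the upper half-plane. Its real part is nonnegative, and its boundary values are $f+\mathrm i\Hi f$ a.e. On $\T$ the same holds in the unit disc, with the kernel $\frac1{2\pi}\frac{e^{\mathrm iy}+\zeta}{e^{\mathrm iy}-\zeta}$.
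\item A bounded holomorphic function is the Poisson integral of its boundary values.
\end{itemize}
We write $[f,\Hi]v:=f\,\Hi v-\Hi(fv)$. Bedrosian's theorem \cite{Bed} states that $[f,\Hi]v=0$ if $f,v\in L^2(X)$ and $|\omega|<|\omega'|$ whenever $\hat f(\omega)\hat v(\omega')\ne0$. The reason is that $\operatorname{sgn}(\omega+\omega')=\operatorname{sgn}\omega'$ for such frequencies. The next lemma is a quantitative form of this theorem.

\begin{lemma}\label{lem:comm}
Under Assumption \textbf{MT} we have for all $w\in Y$, $v\in L^2(\Omega)$ and $t>0$
\[
\big|\{x\in\Omega:\ |[S^*w,\Hi]v|>t\}\big|\le\frac ct\,\|w\|_Y\|Sv\|_Y .
\]
\end{lemma}

\begin{proof}
We may assume $\mu\le1$. Let $M$ be the Fourier multiplier with symbol $\mu$ on $L^2(X)$. The functional $Mf\mapsto(w,Sf)_Y$, $f\in L^2(\Omega)$, has norm at most $c\|w\|_Y$. Hence $S^*w$ is the restriction to $\Omega$ of $\Lambda:=MW$, for some $W\in L^2(X)$ with $\|W\|\le c\|w\|_Y$.

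For $f\in L^2(X)$ and $l\ge0$ let $f_l$ be the part of $f$ with frequencies in $\{2^{-l-1}<\mu\le2^{-l}\}$, and let $f_{\le l}:=f_0+\dots+f_l$. Since $\mu$ is monotone, Bedrosian's theorem gives $[\Lambda_l,\Hi](v-v_{\le l})=0$. Moreover,
\[
\sum_{l\ge0}\|\Lambda_l\|\,\|v_{\le l}\|\le\sum_{l\ge l'\ge0}2^{l'-l+1}\|W_l\|\,\|(Mv)_{l'}\|\le4\|W\|\,\|Mv\| .
\]
We have $\Lambda=\sum_l\Lambda_l$ in $L^2$. Passing to the limit in measure in the partial sums, we obtain
\[
[\Lambda,\Hi]v=\sum_{l\ge0}\Lambda_l\,\Hi v_{\le l}-\Hi\Big(\sum_{l\ge0}\Lambda_l\,v_{\le l}\Big).
\]
Both series have $L^1$-norm at most $c\|w\|_Y\|Sv\|_Y$. The claim follows from the inequalities of Chebyshev and Kolmogorov.
\end{proof}

The second lemma says that a nonnegative mass cannot be spread over $I$ in thin spikes unless its Hilbert transform is large on $I$. Related arguments occur in the theory of reflectionless measures \cite{PR}.

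\begin{lemma}\label{lem:rigid}
Let $0\le\nu_j,\nu\in L^1(\Omega)$ satisfy $\int\varphi\nu_j\,dx\to\int\varphi\nu\,dx$ for all $\varphi\in C(\bar\Omega)$. Assume that
\[
\nu_j\to0\quad\text{and}\quad\Hi\nu_j-h_j\to0\qquad\text{in measure on }I,
\]
where $(h_j)_j$ is bounded in $L^2(I)$. Then $\nu=0$ a.e.\ on $I$.
\end{lemma}

\begin{proof}
Fix $t>0$. The holomorphic functions $\exp(-t\,\mathcal C\nu_j)$ are bounded by $1$ and converge pointwise to $\exp(-t\,\mathcal C\nu)$. Their boundary values are
\[
F_j=\exp\big(-t(\nu_j+\mathrm i\Hi\nu_j)\big),\qquad F=\exp\big(-t(\nu+\mathrm i\Hi\nu)\big).
\]
Every weak$^*$ cluster point of $(F_j)_j$ in $L^\infty(X)$ has the same Poisson integral as $F$. Hence $F_j\to F$ weakly$^*$. On $I$ the bounded sequence $F_j-\exp(-\mathrm ith_j)$ tends to zero in measure. Since $\operatorname{Re}F\le\exp(-t\nu)$, we get
\[
\int_I\big(1-\exp(-t\nu)\big)dx\le\int_I(1-\operatorname{Re}F)\,dx=\lim_{j\to\infty}\int_I\big(1-\cos(th_j)\big)dx\le ct^2 ,
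\]
with $c$ independent of $t$. We divide by $t$ and let $t\to0$. Fatou's lemma gives $\int_I\nu\,dx=0$.
\end{proof}

\begin{theorem}\label{thm:MT}
Let $S$ satisfy \textbf{LC} and \textbf{MT}. Then for all $z\in Y$, all bounds $u_a\le u_b$ in $L^\infty(\Omega)$ and all $u_0\in\Uad$, the iterates of Algorithms \ref{alg:ppm} and \ref{alg:pl} converge in $L^2(\Omega)$ to a solution of \eqref{P}.
\end{theorem}

\begin{proof}
We first remove the contribution of the early iterations from $\lambda_{m_j}$. For $l\le m_j$ let
\[
\theta_{j,l}:=\lambda_{m_j}-(\eta_l-e_0)=e_{m_j}-\gamma_{m_j}p^\dagger+\sum_{l<i\le m_j}\xi_i .
\]
By Lemma \ref{lem:L1} and \eqref{square}, $\|\theta_{j,l}v_j\|_1$ is bounded uniformly in $j$ and $l$. We claim that for fixed $l$ and $j\to\infty$
\begin{equation}\label{twolimits}
\begin{gathered}
\int_\Omega\varphi\,\theta_{j,l}v_j\,dx\to0\quad\forall\varphi\in C(\bar\Omega),\\
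[\theta_{j,l},\Hi]v_j\to0\quad\text{in measure on }\Omega .
\end{gathered}
\end{equation}
For the summand $\lambda_{m_j}$ this follows from Lemmas \ref{lem:local} and \ref{lem:comm}, because $\|w_{m_j}\|_Y\|Sv_j\|_Y\to0$ by \eqref{summed} and \eqref{decay}.

The other summand is a fixed function $f\in L^2(\Omega)$. For it, the first limit follows from the weak convergence of $v_j$. For the second, let $\tilde f\in C_c^\infty(X)$. The operator $[\tilde f,\Hi]$ has a bounded kernel, so $[\tilde f,\Hi]v_j\to0$ pointwise. As $(v_j)_j$ is bounded in $L^\infty$, we also have $\|[f-\tilde f,\Hi]v_j\|_{L^1(\Omega)}\le c\|f-\tilde f\|$, which can be made arbitrarily small. This proves \eqref{twolimits}.

Convergence in measure is metrizable, and so is weak$^*$ convergence on bounded sets of measures. We can therefore choose $l_j\le m_j$ tending to infinity so slowly that \eqref{twolimits} holds for $\theta_j:=\theta_{j,l_j}$. Define
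\[
\nu_j:=\sum_{l_j<i\le m_j}(\xi_iv_j)^-\ge0 .
\]
By \eqref{sign} and \eqref{diss}, the corresponding sum of positive parts has $L^1$-norm at most $\sum_{i>l_j}(\xi_i,e_i)\to0$. Together with \eqref{square} this shows
\begin{equation}\label{defect}
\|\theta_jv_j-v_j^2+\nu_j\|_1\to0 .
\end{equation}
After passing to a subsequence, $v_j^2\to\nu$ weakly$^*$ in $L^\infty(\Omega)$. By \eqref{twolimits} and \eqref{defect}, we have $\int\varphi\nu_j\,dx\to\int\varphi\nu\,dx$ for all $\varphi\in C(\bar\Omega)$.

On $I$ we have $p^\dagger=0$, and $\sum_i|\xi_i|<\infty$ a.e.\ by \eqref{normals}. Hence $\nu_j\to0$ and $\theta_j-v_j\to0$ in measure on $I$. Now put $h_j:=\Hi(v_j^2)-v_j\Hi v_j$. This sequence is bounded in $L^2$, and on $\Omega$
\[
\Hi\nu_j-h_j=\Hi\big(\theta_jv_j-v_j^2+\nu_j\big)+[\theta_j,\Hi]v_j-(\theta_j-v_j)\,\Hi v_j .
\]
Each term on the right tends to zero in measure on $I$. For the first we use \eqref{defect} and Kolmogorov's inequality, for the second \eqref{twolimits}, and for the third the boundedness of $\Hi v_j$ in $L^2$. Lemma \ref{lem:rigid} gives $\nu=0$ on $I$, that is, $\int_Iv_j^2\,dx\to0$. Lemma \ref{lem:reduce} completes the proof.
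\end{proof}

\subsection{Inexact iteration}

The theorems carry over to the kind of perturbations studied in \cite{Por}. Let $\|S_h-S\|\le h\le1$ and $\|z^\delta-z\|_Y\le\delta\le1$. Set $u_0^\tin:=u_0$. Let $u_k^\tin\in\Uad$ have distance at most $\eps_k$ from the result of one step from $u_{k-1}^\tin$ with the data $(S_h,z^\delta)$.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:ISC} or \ref{thm:MT}, we have $u_k^\tin\to u^\dagger$ in $L^2(\Omega)$ in each of the following cases.
\begin{enumerate}
\item The stopping index $k$ and the perturbations are coupled so that $k\to\infty$ and $\sum_{i\le k}\eps_i+\gamma_kh+\gamma_k\delta^2\to0$.
\item The solution of \eqref{P} is unique, $h=\delta=0$, $\sum_i\eps_i<\infty$ and $k\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $q:=u_{k-1}^\tin-u_{k-1}$, and let $u_k+\bar q$ be the result of one exact step from $u_{k-1}^\tin$ with the data $(S,z^\delta)$. For Algorithm \ref{alg:ppm} the two optimality conditions give
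\[
\|\bar q\|^2+\tau_k\|S\bar q\|_Y^2\le(q,\bar q)+\tau_k\delta\|S\bar q\|_Y .
\]
For Algorithm \ref{alg:pl} the nonexpansiveness of $P_\Uad$ gives, with $y:=Sq-z^\delta+z$,
\[
\|\bar q\|^2\le\|q-\tau_kS^*y\|^2\le\|q\|^2-\vartheta\tau_k\|y\|_Y^2+2\tau_k\delta\|y\|_Y .
\]
In both cases $\|\bar q\|^2\le\|q\|^2+c\tau_k\delta^2$. Replacing $S$ by $S_h$ changes the gradient of the objective on $\Uad$ by at most $ch$, and thus the result of the step by at most $c\tau_kh$. By induction,
\[
\|u_k^\tin-u_k\|\le\sum_{i=1}^k\eps_i+c\,\gamma_kh+c\,\gamma_k^{1/2}\delta .
\]
This settles the first case. In the second we compare with the exact iteration restarted at $u_j^\tin$, and get $\limsup_k\|u_k^\tin-u^\dagger\|\le\sum_{i>j}\eps_i$ for every $j$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Convolution operators}

Let $X=\R^n$. We say that a bounded measurable function $\mu\ge0$ satisfies the \emph{cone condition} if $\{\mu>0\}$ is covered by finitely many measurable sets $E$, each with a basis $\theta_1,\dots,\theta_n$ of $\R^n$ such that
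\begin{equation}\label{cone}
\mu(\omega)\le c\,\mu(\omega+t\theta_l)\qquad\forall\,\omega\in E,\ t\in[0,1],\ l=1,\dots,n .
\end{equation}
It holds for the indicator function of a finite union of bounded convex sets or convex cones, each with nonempty interior.

It also holds for every bounded $\mu$ that is a nonincreasing function of $|\omega|$ and is not zero a.e. Indeed, $\mu$ is then bounded below on some ball $\{|\omega|\le2R\}$, so any short basis works for $|\omega|\le R$. We cover $\{|\omega|>R\}$ by finitely many narrow cones. For a cone with unit axis $\sigma$ we choose all $\theta_l$ close to $-R\sigma/2$, so that $|\omega+t\theta_l|\le|\omega|$.

\begin{theorem}\label{thm:conv}
Let $\kappa$ be a signed measure with $\int\exp(\varrho|x|)\,d|\kappa|<\infty$ for some $\varrho>0$, and let $\mu$ satisfy the cone condition. If
\[
\|Sv\|_Y\asymp\|\mu\,\hat\kappa\,\hat v\|_{L^2(\R^n)}\qquad\text{for }v\in L^2(\Omega),
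\]
then $S$ satisfies \textbf{LC}.
\end{theorem}

Taking for $\kappa$ the Dirac measure, we see that \textbf{MT} implies \textbf{LC} on $\R$. The zeros of $\hat\kappa$ are not restricted. They are handled by the following lemma, in which $\|f\|_*$ is the quadratic mean of $f$ over the circle $|\zeta|=2$.

\begin{lemma}\label{lem:markov}
Let $f$ and $g$ be holomorphic near the disc $|\zeta|\le2$. There is an absolute constant $c$ such that for all integers $N\ge1$
\[
|f(0)g'(0)|\le cN^5\big(\|fg\|_{L^2(0,1)}+2^{-N}\|f\|_*\|g\|_*\big).
\]
\end{lemma}

\begin{proof}
Let $P$ and $Q$ be the Taylor polynomials of $f$ and $g$ of degree $N$. The $l$-th coefficient of $f$ is bounded by $2^{-l}\|f\|_*$, and likewise for $g$. Hence $|fg-PQ|\le4\cdot2^{-N}\|f\|_*\|g\|_*$ on $[0,1]$. It suffices to prove
\[
A:=\max_{[0,1]}|PQ'|\le cN^5\|PQ\|_{L^2(0,1)} ,
\]
and we may assume $Q\ne0$. Markov's inequality gives $|(PQ')'|\le8N^2A$ on $[0,1]$. So $|PQ'|\ge A/2$ on an interval of length $1/(16N^2)$. From this interval we remove all points within distance $1/(64N^3)$ of a zero of $Q$. The remaining set has measure at least $1/(32N^2)$. On it $|Q'/Q|\le64N^4$, and thus $|PQ|\ge A/(128N^4)$.
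\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Let $E$ and $\theta=\theta_l$ be as in \eqref{cone}. After shortening $\theta$ we have $2|\theta|<\varrho$. For $\omega\in E$ we apply Lemma \ref{lem:markov} to
\[
f(\zeta)=\hat\kappa(\omega+\zeta\theta),\qquad g(\zeta)=\hat v(\omega+\zeta\theta).
\]
Here $\|f\|_*\le c$. Since $\Omega$ is bounded, Plancherel's theorem gives $\int_{\R^n}\|g\|_*^2\,d\omega\le c\|v\|^2$. We multiply by $\mu(\omega)$, take the $L^2(E)$-norm and use \eqref{cone}. This yields
\[
\|\mu\,\hat\kappa\,\partial_\theta\hat v\|_{L^2(E)}\le cN^5\big(\|\mu\,\hat\kappa\,\hat v\|_{L^2(\R^n)}+2^{-N}\|v\|\big).
\]
The vectors $\theta_l$ form a basis, and there are finitely many sets $E$. For each coordinate function $x_l$ we conclude that
\[
\|S(x_lv)\|_Y\le cN^5\big(\|Sv\|_Y+2^{-N}\|v\|\big).
\]
The choice $N=\lceil2|\log\eps|\rceil$ shows that $x_l$ is compatible.
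\end{proof}

\subsection{Partial differential equations}

Let $S$ be the solution operator of \eqref{heat} on $\T^n$, with the control supported in $\Omega$. It is the Fourier multiplier $\mu(\omega)=\exp(-T|\omega|^2)$. Let $\theta\in\Z^n$ with $|\theta|=1$, let $r\ge0$ and put $R:=1+r/\sqrt T$. Then $\mu(\omega+\theta)\le\exp(2TR)\mu(\omega)$ for $|\omega|\le R$, and $\mu(\omega+\theta)\le\exp(-r^2)$ for $|\omega|>R$. For $\varphi=\cos x_l$ and $\varphi=\sin x_l$ we get
\[
\|S(\varphi v)\|\le\exp\big(2T+2\sqrt T\,r\big)\|Sv\|+\exp(-r^2)\|v\| .
\]
This is \eqref{compat} with $\eps=\exp(-r^2)$, so \textbf{LC} holds. Note that this estimate uses the full exponent $1/2$.

Neumann and Dirichlet conditions on the cube $(0,\pi)^n$ reduce to the periodic case by even and odd reflection of the data. Under an odd reflection the interval $[u_a,u_b]$ becomes $[-u_b,-u_a]$. Each step of the algorithms has a unique result, so the periodic iterates are the reflected ones.

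Next, let $Su$ be the harmonic extension of $u\in L^2(\T)$ to the unit disc, observed in $L^2$ on a concentric disc of radius $R<1$. Then \textbf{MT} holds with $\mu(\omega)=R^{|\omega|}(1+|\omega|)^{-1/2}$. Since $\mu(\omega\pm1)\le c\mu(\omega)$, \textbf{LC} holds as well.

Finally, let $S$ be the solution operator of the wave equation $y_{tt}-\Delta y=u$ on a bounded space-time cylinder $\Omega$, with zero initial and Dirichlet data and $Y=L^2(\Omega)$. Let $p=S^*w$ and let $\varphi$ be a coordinate function. Then $\varphi p$ solves the adjoint equation with the right-hand side $\varphi w+2\varphi_tp_t-2\nabla\varphi\cdot\nabla p$, whose norm is at most $c\|w\|$ by the energy estimate. By duality $\|S(\varphi v)\|\le c\|Sv\|$, so \textbf{LC} holds.

We collect these examples. Convolutions are observed on all of $\R^n$.

\begin{corollary}
Algorithms \ref{alg:ppm} and \ref{alg:pl} converge strongly for all data in the following cases:
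\begin{enumerate}
\item convolution on $\R$ with a bounded transfer function whose modulus is nonincreasing in $|\omega|$, in particular Gaussian deconvolution and band-limited extrapolation;
\item control of the initial temperature on an interval;
\item Dirichlet control of the Laplace equation in a disc, with observation on a smaller concentric disc.
\end{enumerate}
If the weak limit and the bounds are continuous a.e., they converge strongly in every dimension in the following cases:
\begin{enumerate}
\setcounter{enumi}{3}
\item convolution with any integrable kernel of compact support or with an exponential moment, or with a bounded transfer function whose modulus is a nonincreasing function of $|\omega|$;
\item Fourier data on a convex body or on a double cone;
\item control of the initial temperature on a cube, and distributed control of the wave equation.
\end{enumerate}
\end{corollary}

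\section{Sharpness of the localization condition}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
Let $\beta>1/2$, $\Omega=(-1,\pi)$, $u_a=-2\chi_{(0,\pi)}$, $u_b=2$ and $z=0$. There are an injective compact operator $S$ with $\|S\|\le1$, an injective function $\varphi\in C(\bar\Omega)$ and $u_0\in\Uad$ with the following properties.
\begin{enumerate}
\item Estimate \eqref{compat} holds with $|\log\eps|^\beta$ in place of $|\log\eps|^{1/2}$.
\item For all step sizes with $\tau_k\le1$ and $\gamma_k\to\infty$, the iterates of both algorithms converge weakly but not strongly to the solution $u^\dagger=0$.
\end{enumerate}
\end{theorem}

Here $u^\dagger=P_\Uad(S^*0)$ satisfies both \textbf{ISC} and the source condition. Following an idea of Hundal \cite{Hun}, we push the iterates along quarter circles that join the vectors of an orthonormal sequence. The pushing is done by linear inequalities, which we realize by slack variables on $(-1,0)$.

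\begin{proof}
\emph{Construction.} Choose $a>2$ with $1-1/a<\beta$ and put $i_N:=\lceil N^a\rceil$. Let $\psi_N$, $N\ge0$, be the function $\chi_{(0,\pi)}\cos(Nx)$, normalized in $L^2$. For $i\ge1$ let $N=N(i)$ be given by $i_N\le i<i_{N+1}$, and define
\begin{gather*}
h_i:=\frac{\pi}{2(i_{N+1}-i_N)},\qquad\theta_i:=(i-i_N)h_i,\\
v_i:=\cos\theta_i\,\psi_N+\sin\theta_i\,\psi_{N+1},\qquad b_i:=-\sin\theta_i\,\psi_N+\cos\theta_i\,\psi_{N+1}.
\end{gather*}
Then
\begin{equation}\label{path}
v_{i+1}=\cos h_i\,v_i+\sin h_i\,b_i,\qquad\sum_ih_i^2\le c\sum_NN^{1-a}<\infty .
\end{equation}
For $l\le i$ we have $0\le(v_i,b_l)\le1$, and this product vanishes if $N(l)<N(i)-1$.

Let $A_i:=(-\frac1i,-\frac1{i+1})$ and $s_i:=|A_i|^{-1/2}\chi_{A_i}$. We use the orthonormal basis of $L^2(\Omega)$ formed by the $\psi_N$ and the normalized Legendre polynomials on the intervals $A_i$. We assign the level $N$ to $\psi_N$, and the level $N(i)+q$ to the polynomial of degree $q$ on $A_i$. Let $\Pi_N$ be the orthogonal projection onto the finite-dimensional space of level $N$.

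Define $\varphi(x):=1-x$ for $x\le0$ and $\varphi(x):=\cos x$ for $x\ge0$. This function is continuous and strictly decreasing, and multiplication by it changes the level by at most one.

Put $\sigma_i:=(i!)^{-4}$, $\rho_N:=\sigma_{i_N}$ for $N\ge1$, and $\rho_N:=1$ for $N\le0$. With $\ell_i(u):=(u,b_i)-i^3(u,s_i)$ we define
\[
Su:=c_0\Big(\big(\sigma_i\ell_i(u)\big)_{i\ge1},\ \sum_{N\ge0}\rho_{N+2}\Pi_Nu\Big)\in\ell^2\times L^2(\Omega),
\]
where $c_0>0$ is chosen so that $\|S\|\le1$. This operator is compact and injective.

\emph{Proof of the first property.} The functional $\ell_i$ vanishes on level $N$ unless $N(i)\in\{N-1,N\}$. Since $i^3\sigma_i\le\sigma_{i-1}$, we have $\|S\Pi_N\|\le c\rho_{N-2}$. If $\|v\|\le1$ and $\|Sv\|_Y\le\eps$, then $\|\Pi_Nv\|\le c\min(1,\eps/\rho_{N+2})$. Let $D$ be the first index with $\rho_{D-3}\le\eps$. We split the following sum at $N=D$ and obtain
\[
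\|S(\varphi v)\|_Y\le c\sum_{N\ge0}\rho_{N-3}\min\Big(1,\frac\eps{\rho_{N+2}}\Big)\le c\,\eps\Big(1+\sum_{N<D}\frac{\rho_{N-3}}{\rho_{N+2}}\Big).
\]
Each quotient in the last sum is at most $\exp(cD^{a-1}\log D)$. From $\rho_{D-4}>\eps$ we get $D^a\le c(1+|\log\eps|)$. The claim follows because $1-1/a<\beta$.

\emph{Proof of the second property.} For $\tau_k\le1$ both algorithms satisfy
\begin{equation}\label{compare}
\|u_k-y\|^2\le\|u_{k-1}-y\|^2+2\tau_k\big(H(y)-H(u_k)\big)\qquad\forall y\in\Uad ,
\end{equation}
see \cite{Gul} and \cite[Lemma 2.3]{BT}. With $y=0$ and the monotonicity of $H(u_k)$ we get $\gamma_kH(u_k)\le c$. Since $\Uad$ is bounded, this constant and those below are independent of $u_0$ and of the step sizes. We use the comparison points
\[
y_i:=v_i+\sum_{l\le i}l^{-3}(v_i,b_l)\,s_l\in\Uad .
\]
They satisfy $\|y_i-v_i\|\le ci^{-2}$, $\ell_l(y_i)=0$ for $l\le i$, and $|\ell_l(y_i)|\le1$ for $l>i$. They have no components below level $N(i)-1$, and $\rho_{N(i)+1}\le\sigma_{i+1}$. Hence $H(y_i)\le c\sigma_{i+1}^2$.

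Let $k(i)$ be the first index with $\gamma_{k(i)}\ge i^4\sigma_i^{-2}$. Then $\gamma_{k(i)}\le2i^4\sigma_i^{-2}$. From $\sigma_i^2\ell_i(u_k)^2\le cH(u_k)\le c/\gamma_k$ and $(u_k,s_i)\ge0$ we obtain
\begin{equation}\label{scales}
(u_{k(i)},b_i)\ge\ell_i(u_{k(i)})\ge-ci^{-2},\qquad\gamma_{k(i)}H(y_i)\le ci^{-4}.
\end{equation}
We sum \eqref{compare} with $y=y_{i+1}$ over $k(i)<k\le k(i+1)$. By \eqref{path}, \eqref{scales} and $\|v_i\|=\|v_{i+1}\|=1$,
\begin{align*}
\|u_{k(i+1)}-v_{i+1}\|^2&\le\|u_{k(i)}-v_{i+1}\|^2+ci^{-2}\\
&=\|u_{k(i)}-v_i\|^2-2(u_{k(i)},v_{i+1}-v_i)+ci^{-2}\\
&\le\|u_{k(i)}-v_i\|^2+c\,(h_i^2+i^{-2}).
\end{align*}
Now let $u_0:=y_J$. Then $\|u_{k(J)}-v_J\|^2\le cJ^{-2}$ by \eqref{compare} and \eqref{scales}. If $J$ is large enough, summation gives $\|u_{k(i)}-v_i\|\le1/2$ for all $i\ge J$, and so $\|u_{k(i)}\|\ge1/2$. By Lemma \ref{lem:energy} the iterates converge weakly to the unique solution $0$.
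\end{proof}

\section{Conclusion}

For a large class of severely ill-posed problems with box constraints, the proximal point method and the projected Landweber iteration converge in norm without any modification. They remain convergent under inexact steps, discretization and noise if they are stopped appropriately. The exponent in the localization condition is optimal.

Three questions remain open. We do not know whether Assumption \textbf{ISC} can be dropped for Gaussian blur in two or more dimensions. Our proofs use that both bounds are finite, so they do not cover a pure nonnegativity constraint. Finally, they give no rate of convergence.

\begin{thebibliography}{99}

\bibitem{BBR} J.-B. Baillon, R. E. Bruck and S. Reich. On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. \emph{Houston J. Math.}, 4:1--9, 1978.

\bibitem{BBGM} S. Bartz, H. H. Bauschke, Y. Gao and W. M. Moursi. Strong convergence of FISTA for affinely constrained convex quadratic minimization. arXiv:2604.01636, 2026.

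\bibitem{BM} F. Battistoni and E. Miglierina. A note on the moment problem for codimension greater than 1. arXiv:2412.10162, 2024.

\bibitem{BB} H. H. Bauschke and J. M. Borwein. On the convergence of von Neumann's alternating projection algorithm for two sets. \emph{Set-Valued Anal.}, 1:185--212, 1993.

\bibitem{BT} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2:183--202, 2009.

\bibitem{Bed} E. Bedrosian. A product theorem for Hilbert transforms. \emph{Proc. IEEE}, 51:868--869, 1963.

\bibitem{BST} J. M. Borwein, B. Sims and M. K. Tam. Norm convergence of realistic projection and reflection methods. \emph{Optimization}, 64:161--178, 2015.

\bibitem{CKR} C. Clason, B. Kaltenbacher and E. Resmerita. Regularization of ill-posed problems with non-negative solutions. In \emph{Splitting Algorithms, Modern Operator Theory, and Applications}. Springer, 2019. arXiv:1805.01722.

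\bibitem{Eic} B. Eicke. Iteration methods for convexly constrained ill-posed problems in Hilbert space. \emph{Numer. Funct. Anal. Optim.}, 13:413--429, 1992.

\bibitem{Gar} J. B. Garnett. \emph{Bounded Analytic Functions}. Academic Press, 1981.

\bibitem{Gul} O. G\"uler. On the convergence of the proximal point algorithm for convex minimization. \emph{SIAM J. Control Optim.}, 29:403--419, 1991.

\bibitem{HG} M. Hanke and C. W. Groetsch. Nonstationary iterated Tikhonov regularization. \emph{J. Optim. Theory Appl.}, 98:37--53, 1998.

\bibitem{Hun} H. S. Hundal. An alternating projection that does not converge in norm. \emph{Nonlinear Anal.}, 57:35--61, 2004.

\bibitem{Mar} B. Martinet. R\'egularisation d'in\'equations variationnelles par approximations successives. \emph{Rev. Fran\c{c}aise Informat. Recherche Op\'erationnelle}, 4:154--158, 1970.

\bibitem{Mur} F. Murat. Compacit\'e par compensation. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.}, 5:489--507, 1978.

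\bibitem{PB} M. Piana and M. Bertero. Projected Landweber method and preconditioning. \emph{Inverse Problems}, 13:441--463, 1997.

\bibitem{PR} A. Poltoratski and C. Remling. Reflectionless Herglotz functions and Jacobi matrices. \emph{Comm. Math. Phys.}, 288:1007--1021, 2009.

\bibitem{Por} F. P\"orner. An inexact iterative Bregman method for optimal control problems. arXiv preprint, 2017.

\bibitem{PW} F. P\"orner and D. Wachsmuth. An iterative Bregman regularization method for optimal control problems with inequality constraints. \emph{Optimization}, 65:2195--2215, 2016.

\bibitem{Roc} R. T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.}, 14:877--898, 1976.

\bibitem{Vis} A. Visintin. Strong convergence results related to strict convexity. \emph{Comm. Partial Differential Equations}, 9:439--466, 1984.

\end{thebibliography}

\end{document}
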